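# How large must the Maximum Entropy penalty be? Sharp rates for conditioning on rough Euclidean submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Entropy posterior of Trésor and Lukashchuk conditions a prior on a null set $A$ by weighting it with $e^{-a\,d(x,A)^2}$ and letting $a\to\infty$. They leave open how large $a$ has to be. We answer this for the Euclidean metric, a positive $C^3$ prior density, and compact $C^{1,\alpha}$ submanifolds without boundary, $0<\alpha<1$, of any positive dimension and codimension. In bounded Lipschitz distance, the worst-case error has exact order $a^{-\min\{1/2,\,\alpha/(1-\alpha)\}}$, so the rate of the smooth case is guaranteed precisely when $\alpha\ge1/3$. For $C^3$ test functions, the order is $a^{-\min\{1,\,\alpha/(1-\alpha)\}}$, with an extra factor $\log a$ exactly when $\alpha=1/2$ and $\dim A\ge3$. For $\alpha<1/2$, among estimators that see $A$ only through draws from the weighted priors, plain averaging needs the smallest order of total penalty. For chord-arc curves with a smooth piece, we also characterize the power rates of each individual curve, through a two-sided stability form of Hotelling's tube inequality.

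**Keywords:** Borel–Kolmogorov paradox; Constraint relaxation; Hotelling's inequality; Maximum Entropy Principle; Minkowski content.

**MSC2020:** 62F15 (primary); 28A75, 60B10, 65C05 (secondary).

## 1 Introduction

Let $\nu$ be a prior on $\mathbb R^n$, let $A$ be a closed null set, and put $d_R(x,A)=\min\{d(x,A),R\}$ for a fixed $R>0$. Trésor and Lukashchuk [1, Sec. 3] show that the Maximum Entropy Principle (MaxEnt), under a constraint on the mean of $d_R^2$, selects the *pre-posterior*

$$
\mu_a(dx)=\frac{e^{-a\,d_R(x,A)^2}\,\nu(dx)}{\int e^{-a\,d_R(z,A)^2}\,\nu(dz)}. \tag{1.1}
$$

They define the posterior $\mu_\infty$ given $A$ as the weak limit of $\mu_a$ when the *penalty* $a$ tends to infinity. A sampler must stop at a finite penalty, and the penalty needed for a given accuracy is left open in [1, Sec. 4].

For a smooth curve the error has order $a^{-1/2}$, the width of the cloud that $\mu_a$ spreads around $A$. Now let part of the curve be the graph of

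$$
f(x)=\sum_{i\ge1}2^{-i(1+\alpha)}\sin(2\pi 2^i x),\qquad 0<\alpha<1. \tag{1.2}
$$

The curve is still continuously differentiable, and the posterior is still arclength weighted by the prior density. For $\alpha=1/5$, however, the error has order $a^{-1/4}$. Accuracy $\varepsilon$ then costs a penalty of order $\varepsilon^{-4}$ instead of $\varepsilon^{-2}$.

A heuristic explains the exponent. A ripple of wavelength $\ell$ has height $\ell^{1+\alpha}$ and curvature $\ell^{\alpha-1}$, and it adds a proportion $\ell^{2\alpha}$ to the length. A ball of radius $r=a^{-1/2}$ cannot enter its troughs when $\ell\ll r^{1/(1-\alpha)}$. The pre-posterior should therefore miss a proportion $a^{-\alpha/(1-\alpha)}$ of the mass of the rough part.

For the Euclidean metric and a positive $C^3$ prior density, we prove the following.

1. Matching upper and lower bounds for compact $C^{1,\alpha}$ submanifolds without boundary. One fixed submanifold attains the lower bounds at every large penalty (Section 3).
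2. A lower bound on the total penalty of every estimator that sees $A$ only through draws from pre-posteriors. It is sharp for $\alpha<1/2$ (Section 4).
3. A two-sided error estimate for each simple rectifiable arc with a smooth piece. It shows that $C^1$ regularity gives no rate at all, and that an arc cut out by $n-1$ quadratic equations can require a penalty of order at least $\varepsilon^{-2^{n-1}}$ (Section 5).

## 2 Related Work and Background

### 2.1 Relaxed constraints and Laplace's method

Hwang [2] identified the limit of Gibbs measures whose smooth potential is minimal on a manifold. The closest quantitative results are the Wasserstein bounds of De Bortoli and Desolneux [3] and of Hasenpflug, Rudolf and Sprungk [4]. The latter obtain the rate $a^{-1/2}$ for smooth potentials that are nondegenerate in the normal directions. In Bayesian computation, relaxed constraints are studied in [5, 6, 7].

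The rates in [3, 4] use regularity of the potential near its minimizers. For a $C^{1,\alpha}$ submanifold, $d(\cdot,A)^2$ may fail to be differentiable on every neighbourhood of $A$. To our knowledge, sharp rates for (1.1) were not known in this range.

### 2.2 Volumes of tubes

The pre-posterior is essentially a mixture of restrictions of the prior to the tubes $A^r=\{x:d(x,A)\le r\}$. Convergence without a rate belongs to the theory of Minkowski content: see Federer [8, 3.2.39] and, for general convex bodies in place of balls, Fryš [9]. The limit is the canonical measure of Bungert and Wacker [10].

The exact tube formulas of Hotelling [11], Weyl [12] and Federer [13] hold for radii below the reach of $A$, which can be zero here. For curves, Hotelling's formula remains an upper bound at every radius [14, 15]. Our proof in Section 5 starts from the first-entrance form of this inequality, in the spirit of Johnstone and Siegmund [15], and estimates its deficit from both sides.

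Three further ideas are borrowed. Smoothing a Hölder field so that the error is quadratic is the device of Constantin, E and Titi [16], used for $C^{1,\alpha}$ surfaces in [17]. The scale $r^{1/(1-\alpha)}$ is familiar from Burgers' equation with rough data [18]. Lipschitz approximation from a pointwise maximal inequality follows Hajłasz [19].

## 3 Sharp Rates on Submanifolds

### 3.1 Setting

Throughout, $d$ is the Euclidean distance and $\nu$ has a positive density $p\in C^3(\mathbb R^n)$. The event $A$ has dimension $k\ge1$ and codimension $q=n-k\ge1$. We write $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$ and $\mathcal H^k$ for Hausdorff measure. Positive constants $c,C$ never depend on the penalty, the tube radius or the accuracy.

With $\|\phi\|_j=\max_{0\le i\le j}\|D^i\phi\|_\infty$, define

$$
\operatorname{err}_j(a)=\sup_{\|\phi\|_j\le1}|\mu_a(\phi)-\mu_\infty(\phi)|,\qquad j\in\{1,3\}.
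$$

By mollification, $\operatorname{err}_1$ is the bounded Lipschitz distance. The smaller quantity $\operatorname{err}_3$ measures the bias of smooth posterior expectations.

**Definition 1 (Hölder events).** For $0<\alpha<1$ and $\Lambda\ge1$, let $\mathcal A_{\alpha,\Lambda}$ be the class of nonempty compact sets $A\subset B(0,\Lambda)$ with the following property. For every $z\in A$, the set $A$ coincides in $B(z,1/\Lambda)$ with a rigid image of the graph $G_f$ of a function $f:\mathbb R^k\to\mathbb R^q$ satisfying

$$
\|Df\|_\infty\le\Lambda,\qquad \|Df(x)-Df(y)\|\le\Lambda|x-y|^\alpha .
$$

Every compact $k$-dimensional $C^{1,\alpha}$ submanifold without boundary belongs to such a class. The rates are

$$
\rho_1(a)=a^{-\min\{\frac12,\frac{\alpha}{1-\alpha}\}},\qquad
\rho_3(a)=\begin{cases}a^{-1}\log a,&\alpha=\frac12\text{ and }k\ge3,\\[2pt] a^{-\min\{1,\frac{\alpha}{1-\alpha}\}},&\text{otherwise.}\end{cases}
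$$

### 3.2 Upper and lower bounds

**Theorem 2 (Upper bound).** *For $A\in\mathcal A_{\alpha,\Lambda}$, the MaxEnt posterior exists and equals*

$$
\mu_\infty=\frac{p\,\mathcal H^k|_A}{\int_A p\,d\mathcal H^k}. \tag{3.1}
$$

*There is $C=C(n,\alpha,\Lambda,p,R)$ such that $\operatorname{err}_j(a)\le C\rho_j(a)$ for $j\in\{1,3\}$ and all $a\ge2$.*

*Proof.* See Appendix B.1. ∎

Comparing $A$ with its tangent planes at scale $a^{-1/2}$ suggests only the rate $a^{-\alpha/2}$. The proof smooths $A$ at a much finer scale, where the curvature terms of Weyl's formula are of order one. We show that they cancel by differentiating with respect to the smoothing scale.

**Theorem 3 (Lower bound).** *For all $1\le k<n$ and $0<\alpha<1$, there is a compact connected $k$-dimensional $C^{1,\alpha}$ submanifold $A\subset\mathbb R^n$ without boundary with the following property. For every positive $C^3$ prior density and every $R>0$, there is $c>0$ such that*

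$$
\operatorname{err}_j(a)\ge c\,\rho_j(a)\qquad\text{for }j\in\{1,3\}\text{ and all sufficiently large }a.
$$

*Proof.* See Appendix B.2. ∎

Inverting the rates gives the order of the penalty that is necessary and sufficient, in the worst case, for accuracy $\varepsilon$.

| Regularity | Bounded Lipschitz distance | $C^3$ test functions |
|---|---|---|
| $0<\alpha<1/3$ | $\varepsilon^{-(1-\alpha)/\alpha}$ | $\varepsilon^{-(1-\alpha)/\alpha}$ |
| $1/3\le\alpha<1/2$ | $\varepsilon^{-2}$ | $\varepsilon^{-(1-\alpha)/\alpha}$ |
| $\alpha=1/2,\ k\ge3$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $\alpha=1/2,\ k\le2$, or $\alpha>1/2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

## 4 Computing the Posterior from Draws

One might hope to avoid large penalties by extrapolating from several smaller ones. Consider a possibly randomized estimator that knows the prior and sees $A$ only through draws $X_1,\dots,X_N$. Given the past, it chooses $a_i\ge0$ and receives an exact draw $X_i\sim\mu_{a_i}$. The number $N$ is arbitrary. We say that its *total penalty* is at most $T$ if $\sum_i a_i\le T$ always holds.

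**Theorem 4 (Optimal total penalty).** *Let $0<\alpha<1$. There are $\Lambda,c,\varepsilon_0>0$ and a compactly supported $C^3$ function $\phi$ such that the following holds for $\varepsilon<\varepsilon_0$. If an estimator of total penalty at most $T$ is within $\varepsilon$ of $\mu_\infty(\phi)$ with probability at least $3/4$ for every $A\in\mathcal A_{\alpha,\Lambda}$, then*

$$
T\ge c\,\varepsilon^{-(1+\alpha)/\alpha}.
$$

*For $\alpha<1/2$, this order is attained by averaging $\phi$ over $C\varepsilon^{-2}$ draws at the single penalty $C\varepsilon^{-(1-\alpha)/\alpha}$.*

*Proof.* See Appendix B.3. ∎

## 5 The Rate of an Individual Curve

Let $A=\gamma([0,L])$ be a simple rectifiable arc in $\mathbb R^n$, parametrized by arclength, with tangent $\tau=\gamma'$. Thus $k=1$ and $q=n-1$. The arc is *$\Lambda$-chord-arc* if $|s-t|\le\Lambda|\gamma(s)-\gamma(t)|$ for all $s,t$. It *has a smooth piece* if $\tau$ is Lipschitz on some interval of positive length.

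The deficit in Hotelling's inequality is

$$
\Delta(r)=L-\frac{\operatorname{vol}(A^r)-\kappa_nr^n}{\kappa_{n-1}r^{n-1}}.
$$

We average it against the probability density

$$
w_a(r)=\frac{2a^{q/2+1}}{\Gamma(q/2+1)}\,r^{q+1}e^{-ar^2},\qquad r>0, \tag{5.1}
$$

and write $\bar\Delta(a)=\int_0^\infty\Delta(r)w_a(r)\,dr$.

**Theorem 5 (Error of an arc).** *For every simple rectifiable arc, the MaxEnt posterior is (3.1) and, for large $a$,*

$$
\operatorname{err}_1(a)\le C\big(a^{-1/2}+\bar\Delta(a)\big).
$$

*If the arc has a smooth piece, the reverse inequality holds with another constant. The constants depend on $A$, $p$ and $R$.*

*Proof.* See Appendix C.2. ∎

The smooth piece provides a place where no mass is lost. Without it, a loss spread evenly along the arc could cancel in the normalization.

The deficit can be read from the tangent. Define the nondecreasing function

$$
E(r)=\inf\Big\{\int_0^L|\tau-v|^2\,ds:\ v:[0,L]\to\mathbb R^n\text{ is }\tfrac1r\text{-Lipschitz}\Big\}.
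$$

**Theorem 6 (Stability in Hotelling's inequality).** *There are constants $c_n,C_n>0$, depending only on $n$, such that every simple rectifiable arc satisfies*

$$
\Delta(r)\ge c_nE\big(r/(8\sqrt n)\big)\qquad\text{for all }r>0.
$$

*If the arc is $\Lambda$-chord-arc, then also $\Delta(r)\le C_nE(2\Lambda r)$.*

*Proof.* See Appendix C.3. ∎

**Corollary 7 (Characterization of the rate).** *For a chord-arc arc with a smooth piece and $0<\beta\le1$,*

$$
\operatorname{err}_1(a)=O(a^{-\beta/2})\text{ as }a\to\infty\quad\Longleftrightarrow\quad E(r)=O(r^\beta)\text{ as }r\downarrow0.
$$

*Proof.* For the implication from right to left, use Theorems 5 and 6, the bound $E\le L$, and $\int r^\beta w_a\,dr=Ca^{-\beta/2}$. For the converse, $w_a$ gives a fixed positive mass to $[a^{-1/2},\infty)$. Hence every simple rectifiable arc with a smooth piece satisfies

$$
\operatorname{err}_1(a)\ge cE\big(1/(8\sqrt{na})\big)\quad\text{for large }a. \tag{5.2}
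$$

This proves the claim. ∎

**Corollary 8 (Slow arcs).**

1. *For every positive function $\epsilon(a)\to0$, there is a simple $C^1$ arc with $\operatorname{err}_1(a)\ge\epsilon(a)$ for all large $a$.*
2. *For $n\ge3$, the arc*
$$
A=\{x:\ 0\le x_1\le1,\ \ x_{i+1}=x_i^2\ (1\le i\le n-2),\ \ x_n^2=x_{n-1}^2\}
$$
*satisfies $\operatorname{err}_1(a)\ge c\,a^{-2^{1-n}}$ for all large $a$.*

*Proof.* See Appendix C.4. ∎

## 6 Discussion

A finite penalty causes two errors: it moves mass off the event, and it misallocates mass along the event. The MaxEnt constraint on the mean squared distance measures only the first. For $C^{1,\alpha}$ submanifolds with $\alpha\ge1/3$, the first error determines the order of the bounded Lipschitz distance. Below $1/3$, the second can be larger by a power of $a$, so the closeness of the draws to $A$ overstates the accuracy of the posterior.

The results concern the Euclidean metric, and we do not determine the rates for the other metrics allowed in [1]. Theorem 4 does not restrict algorithms that inspect a parametrization of $A$ or evaluate its distance function directly. For $k\ge2$ our bounds are sharp in the worst case, and an analogue of Corollary 7 remains open. The example behind the logarithm shows one obstacle: in dimension three, tubes can overestimate the area of a rough set as well as underestimate it.

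## Appendix A: Tube Averages

For a closed set $B$, write

$$
M_r(B,\psi)=\frac1{\kappa_qr^q}\int_{B^r}\psi\,dx,\qquad S(B,\psi)=\int_B\psi\,d\mathcal H^k,\qquad \mathcal D_r=M_r-S.
$$

Put $J_a(\phi)=(a/\pi)^{q/2}\int\phi\,e^{-a\,d_R(\cdot,A)^2}d\nu$, so that $\mu_a(\phi)=J_a(\phi)/J_a(1)$. We use the density (5.1) in every codimension $q$.

**Lemma A.1 (Mixture of tubes).** *For fixed $0<r_0\le R$ and $a\ge1$,*

$$
J_a(\phi)=\int_0^{r_0}M_r(A,\phi p)\,w_a(r)\,dr+O\big(\|\phi\|_\infty e^{-ar_0^2/2}\big). \tag{A.1}
$$

*If $M_r(A,p)$ has a finite positive limit as $r\downarrow0$, and $\mu_\infty$ exists and is carried by $A$, then $\operatorname{err}_1(a)\ge ca^{-1/2}$ for large $a$.*

*Proof.* For $t\ge0$,

$$
\int_0^{r_0}2ar\,e^{-ar^2}\mathbf 1_{\{t\le r\}}\,dr=\big(e^{-at^2}-e^{-ar_0^2}\big)_+.
$$

This differs from $e^{-a\min\{t,R\}^2}$ by at most $e^{-ar_0^2}$. Take $t=d(x,A)$ and integrate against $\phi\,d\nu$ to get (A.1).

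Under the additional assumptions, $J_a(1)$ has a finite positive limit, and the shell $\{a^{-1/2}<d(\cdot,A)\le2a^{-1/2}\}$ has prior mass at least $ca^{-q/2}$. Its $\mu_a$-mass is therefore bounded below. Test against $\min\{d(\cdot,A),1\}$. ∎

Let $g:\mathbb R^k\to\mathbb R^q$ be smooth, with $\|Dg\|_\infty\le\Lambda$ and $\|D^2g\|_\infty\le K$. By Taylor's formula, for $x,y\in G_g$ the distance from $y-x$ to the tangent space at $x$ is at most $K|y-x|^2/2$. This is Federer's criterion for $G_g$ to have reach at least $1/K$ [13, Thm. 4.18].

Hence $(x,v)\mapsto x+v$, with $v$ in the normal space $N_x$ and $|v|<1/K$, is a diffeomorphism onto the open tube. Its Jacobian is $\det(I-\mathrm{II}_x(v))$. Here the shape operator $\mathrm{II}_x(v)$ is linear in $v$ and has norm at most $K|v|$. For a compactly supported $C^1$ function $\psi$, set

$$
F_x(v)=\psi(x+v)\det\big(I-\mathrm{II}_x(v)\big),\qquad v\in N_x.
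$$

For a smooth family $g_t$ with velocity $X=(0,\partial_tg_t)$, the first variation of weighted area reads

$$
\frac d{dt}S(G_{g_t},\psi)=\int_{G_{g_t}}DF_x(0)[X^\perp]\,d\mathcal H^k(x). \tag{A.2}
$$

In particular, it is bounded by $C\|\psi\|_1\|X\|_\infty(1+K)$.

**Lemma A.2 (Smooth graphs).** *Let $0<r\le1$ and $rK\le1/2$. The constants below depend only on $n$, $\Lambda$ and the diameter of the support of $\psi$.*

*(a) The quantity $|\mathcal D_r(G_g,\psi)|$ is bounded by each of*
$$
C\|\psi\|_1(r+r^2K^2)\qquad\text{and}\qquad C\|\psi\|_2\,r^2(1+K)^2.
$$

*(b) If a closed set $B$ is within Hausdorff distance $h\le r/2$ of $G_g$, then*
$$
|M_r(B,\psi)-M_r(G_g,\psi)|\le C\|\psi\|_\infty h/r.
$$

*(c) Along a smooth family of such graphs, with $\mathbb S_x$ the unit sphere of $N_x$,*

$$
\frac d{dt}\mathcal D_r(G_{g_t},\psi)=\frac1{\kappa_qr}\int_{G_{g_t}}\int_{\mathbb S_x}\langle X,u\rangle\Big[\frac{F_x(ru)-F_x(-ru)}2-DF_x(0)[ru]\Big]du\,d\mathcal H^k. \tag{A.3}
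$$

*Its absolute value is bounded by each of*
$$
C\|\psi\|_1\|X\|_\infty(1+r^2K^3)\qquad\text{and}\qquad C\|\psi\|_3\|X\|_\infty\,r^2(1+K)^{\min\{k,3\}}.
$$

*Proof.* Only a part of the graph of bounded area contributes. For a unit normal $u$ and $|s|\le r$, we use two facts. First,

$$
F_x(su)=\psi(x)\det\big(I-s\,\mathrm{II}_x(u)\big)+O(r\|\psi\|_1). \tag{A.4}
$$

Second, the determinant is a polynomial in $s$ of degree at most $k$, whose $i$th derivative is $O(K^i)$. Therefore

$$
|\partial_s^jF_x(su)|\le C\|\psi\|_j(1+K)^{\min\{k,j\}},\qquad j\le3. \tag{A.5}
$$

(a) In normal coordinates, $\mathcal D_r$ is the integral over the graph of the mean of $F_x(v)-F_x(0)$ over $|v|\le r$. Terms linear in $v$ have mean zero. The first bound follows from (A.4), and the second from (A.5) with $j=2$.

(b) The two tubes differ only inside $\{r-h\le d(\cdot,G_g)\le r+h\}$. Since $(r+h)K\le3/4$, normal coordinates show that this shell meets the support of $\psi$ in volume at most $Chr^{q-1}$.

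(c) The boundary of the tube consists of the points $x+ru$ with $u\in\mathbb S_x$. Its outer normal there is $u$. Its normal velocity is $\langle X,u\rangle$, because the derivative of a unit vector is orthogonal to it. Thus

$$
\frac d{dt}M_r(G_{g_t},\psi)=\frac1{\kappa_qr}\int_{G_{g_t}}\int_{\mathbb S_x}\langle X,u\rangle F_x(ru)\,du\,d\mathcal H^k.
$$

Only the odd part of $F_x$ contributes. Also $\int_{\mathbb S_x}\langle X,u\rangle u\,du=\kappa_qX^\perp$, with counting measure when $q=1$. Subtracting (A.2) gives (A.3).

The odd part of the determinant is its linear term plus $O(r^3K^3)$. By (A.4), the bracket in (A.3) is therefore $O(\|\psi\|_1(r+r^3K^3))$. By Taylor's formula and (A.5), it is also $O(\|\psi\|_3r^3(1+K)^{\min\{k,3\}})$. ∎

## Appendix B: Submanifolds

### B.1 Proof of Theorem 2

We first estimate $\mathcal D_r(G_f,\psi)$ for small $r$, where $f$ is as in Definition 1 and $\psi$ is supported in a ball of radius one.

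*Smoothing.* Let $f_t$ be the convolution of $f$ with an even, compactly supported mollifier at scale $t\in(0,1]$. The mollifier has vanishing first moments, so

$$
\|f-f_t\|_\infty\le Ct^{1+\alpha},\qquad \|\partial_tf_t\|_\infty\le Ct^\alpha,\qquad \|D^2f_t\|_\infty\le K_t:=C_0t^{\alpha-1}.
$$

Also $\|Df_t\|_\infty\le\Lambda$, and $Df_t\to Df$ uniformly as $t\downarrow0$. Define $\ell$ by $rK_\ell=1/2$, so that $\ell\asymp r^{1/(1-\alpha)}$.

Lemma A.2(b) and (A.2) give, respectively,

$$
|M_r(G_f,\psi)-M_r(G_{f_\ell},\psi)|\le C\|\psi\|_\infty\frac{\ell^{1+\alpha}}r,
$$

$$
|S(G_f,\psi)-S(G_{f_\ell},\psi)|\le C\|\psi\|_1\int_0^\ell t^{2\alpha-1}dt.
$$

Both bounds have order $\ell^{2\alpha}$. Hence

$$
|\mathcal D_r(G_f,\psi)-\mathcal D_r(G_{f_\ell},\psi)|\le C\|\psi\|_1\,r^{2\alpha/(1-\alpha)}. \tag{B.1}
$$

For $t\ge\ell$ we have $rK_t\le1/2$, so Lemma A.2 applies to $f_t$.

*Smooth test functions.* Let $\|\psi\|_3\le1$ and $m=\min\{k,3\}$. Apply Lemma A.2(a) at $t=1$ and integrate part (c) over $[\ell,1]$:

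$$
|\mathcal D_r(G_{f_\ell},\psi)|\le Cr^2\Big(1+\int_\ell^1t^{\alpha+m(\alpha-1)}dt\Big). \tag{B.2}
$$

The integrand is at most $t^{4\alpha-3}$. The right side is therefore $O(r^2\ell^{4\alpha-2})=O(\ell^{2\alpha})$ for $\alpha<1/2$, and $O(r^2)$ for $\alpha>1/2$. For $\alpha=1/2$ the integrand is $t^{(1-m)/2}$. This gives $O(r^2)$ if $k\le2$, and $O(r^2\log(1/r))$ if $k\ge3$. Together with (B.1), we obtain $|\mathcal D_r(G_f,\psi)|\le C\rho_3(r^{-2})$.

*Lipschitz test functions.* Let $\|\psi\|_1\le1$. We may assume $\alpha\le1/3$, since a bounded Hölder function is Hölder with every smaller exponent. This time we stop at $t_1=r^{1/(1+\alpha)}$, which exceeds $\ell$ for small $r$. Lemma A.2 gives

$$
\begin{aligned}
|\mathcal D_r(G_{f_\ell},\psi)|&\le C\big(r+r^2t_1^{2\alpha-2}\big)+C\int_\ell^{t_1}\big(t^\alpha+r^2t^{4\alpha-3}\big)dt\\
&\le C\big(r+r^{4\alpha/(1+\alpha)}+r^{2\alpha/(1-\alpha)}\big).
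\end{aligned}
$$

For $\alpha\le1/3$, the last exponent is the smallest of the three. With (B.1), this gives $|\mathcal D_r(G_f,\psi)|\le C\rho_1(r^{-2})$.

*Localization.* Cover $A$ by a bounded number of balls $B(z_i,1/(8\Lambda))$ with $z_i\in A$. Take smooth functions $\chi_i$, supported in $B(z_i,1/(2\Lambda))$ and with bounded $C^3$ norms, that sum to one on $A^{1/(8\Lambda)}$. For $r\le1/(8\Lambda)$, the tubes of $A$ and of its local graph agree on the support of $\chi_i$. Applying the estimates above to $\psi=\chi_i\phi p$ and summing yields

$$
|\mathcal D_r(A,\phi p)|\le C\|\phi\|_j\,\rho_j(r^{-2}),\qquad r\le r_0,
$$

with $C$ and $r_0$ uniform over the class.

By (A.1) and the substitution $s=r\sqrt a$,

$$
J_a(\phi)=S(A,\phi p)+O\big(\|\phi\|_j\,\rho_j(a)\big).
$$

The quantity $S(A,p)$ is bounded above and away from zero uniformly over the class. Dividing by $J_a(1)$ proves (3.1) and the bounds for large $a$. Since $\operatorname{err}_j\le2$, enlarging $C$ covers all $a\ge2$. ∎

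### B.2 Proof of Theorem 3

*The submanifold.* Fix a smooth compact connected hypersurface $A_0$ of $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^n$ such that

$$
A_0\cap[-10,10]^n=[-10,10]^k\times\{0\}.
$$

The boundary of a large smooth convex body with a flat face will do. Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R^k\times\mathbb R^q$. Let $0\le\chi\le1$ be smooth, equal to one on $[-3,3]^k$ and supported in $(-4,4)^k$. For a real $C^{1,\alpha}$ function $f$ with $|f|\le1$, let $A(f)$ be obtained by replacing the flat piece with the graph $y=(\chi f(x),0,\dots,0)$.

*The test functions.* Choose a smooth $\zeta\ge0$, supported in $(-1,1)$, with $\sum_{m\in\mathbb Z}\zeta(\cdot+m)=1$. Choose a smooth $0\le\eta\le1$ on $\mathbb R^q$, equal to one on $[-2,2]^q$ and supported in $(-3,3)^q$. Set

$$
\psi_1(x,y)=\eta(y)\prod_{i=1}^k\zeta(x_i),\qquad \psi_0(x,y)=\psi_1(x_1-7,x_2,\dots,x_k,y),\qquad \phi_i=\psi_i/p.
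$$

Near the support of $\psi_0$, the set $A(f)$ is flat. Hence $S(A(f),\psi_0)=1$ and $J_a(\phi_0)=1+O(e^{-ca})$. Testing against $|y|^2\phi_0$ gives $\operatorname{err}_3(a)\ge c/a$, and Lemma A.1 gives $\operatorname{err}_1(a)\ge ca^{-1/2}$.

Since $\operatorname{err}_1\ge\operatorname{err}_3$, it remains to prove two lower bounds for $\operatorname{err}_3$. They are $a^{-\alpha/(1-\alpha)}$ in general, and $a^{-1}\log a$ when $\alpha=1/2$ and $k\ge3$.

*Reduction to a periodic hypersurface.* Suppose that $f$ depends only on $x_1,\dots,x_{k'}$ and is $\mathbb Z^{k'}$-periodic. Let $G'\subset\mathbb R^{k'+1}$ be its graph. The squared distance to the full graph in $\mathbb R^n$ is the squared distance to $G'$ plus $y_2^2+\dots+y_q^2$. Integrating out the other variables and using the partition of unity gives

$$
J_a(\phi_1)=\sqrt{a/\pi}\int_{[0,1]^{k'}\times\mathbb R}e^{-a\,d(z,G')^2}dz+O(e^{-ca}).
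$$

Write $S(f)$ for the area of $G'$ per period, $M_r(f)$ for its tube volume per period divided by $2r$, and $\mathcal D_r(f)=M_r(f)-S(f)$. The argument of Lemma A.1, now with $q=1$ in $w_a$, shows that for any fixed small $r_0$,

$$
\frac{\mu_a(\phi_1)}{\mu_a(\phi_0)}-\frac{\mu_\infty(\phi_1)}{\mu_\infty(\phi_0)}=\int_0^{r_0}\mathcal D_r(f)\,w_a(r)\,dr+O(e^{-ca}). \tag{B.3}
$$

The left side is $O(\operatorname{err}_3(a))$, because $\mu_a(\phi_0)\to\mu_\infty(\phi_0)>0$.

*The power law.* Take $k'=1$ and the function (1.2). Its derivative is a Weierstrass function and is $\alpha$-Hölder. Let $P$ be its piecewise linear interpolant at mesh $\ell=2^{-J}$, so that $h:=\|f-P\|_\infty\le C\ell^{1+\alpha}$.

On each mesh interval, $P'$ is the mean of $f'$. Strong convexity of $s\mapsto\sqrt{1+s^2}$ on bounded intervals, followed by the Cauchy–Schwarz inequality, gives

$$
S(f)-S(P)\ge c\int_0^1|f'-P'|^2\,dx\ge c\Big(\int_0^1(f'-P')\cos(2\pi2^Jx)\,dx\Big)^2=c\pi^2\ell^{2\alpha}.
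$$

The last step uses that the cosine has mean zero on each mesh interval.

The $s$-tube of a planar polygonal arc of length $\lambda$ has area at most $2s\lambda+\pi s^2$. Indeed, each new segment adds at most its own tube minus the disc around its initial point. Applying this to many periods gives $M_s(P)\le S(P)$ for all $s>0$.

The $r$-tube of the graph of $f$ lies in the $(r+h)$-tube of the graph of $P$. Thus $M_r(f)\le(1+h/r)S(P)$, and

$$
\mathcal D_r(f)\le-c_1\ell^{2\alpha}+C_1\ell^{1+\alpha}/r.
$$

Choose the largest dyadic $\ell$ with $\ell^{1-\alpha}\le c_1r/(2C_1)$. Then $\mathcal D_r(f)\le-cr^{2\alpha/(1-\alpha)}$ for every small $r$. By (B.3), $\operatorname{err}_3(a)\ge ca^{-\alpha/(1-\alpha)}$ for every large $a$.

*The logarithm.* Let $\alpha=1/2$ and $k\ge3$. Take $k'=3$ and, for a large integer $b$,

$$
H(x)=\prod_{j=1}^3\sin(2\pi x_j),\qquad f_J(x)=\sum_{i=1}^Jb^{-3i/2}H(b^ix),\qquad f=\lim_{J\to\infty}f_J.
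$$

Then $|f|\le1$. Splitting the series for $Df(x)-Df(x')$ at $b^{-i}\approx|x-x'|$ shows that $f\in C^{1,1/2}$.

With $s_j=\sin(2\pi x_j)$ and $c_j=\cos(2\pi x_j)$,

$$
\frac{H\det D^2H}{(2\pi)^6}=-H^4+2H^2c_1^2c_2^2c_3^2+H^2\big(s_1^2c_2^2c_3^2+c_1^2s_2^2c_3^2+c_1^2c_2^2s_3^2\big).
$$

The means of $s_j^4$ and $s_j^2c_j^2$ are $3/8$ and $1/8$. Hence

$$
\int_{[0,1]^3}H\det D^2H\,dx=(2\pi)^6\,\frac{-27+2+9}{512}=-\frac{(2\pi)^6}{32}. \tag{B.4}
$$

By periodicity, Lemma A.2 holds with $\psi=1$ and integrals over one period. In dimension three, the bracket in (A.3) is exactly $-r^3\det\mathrm{II}_x(u)$. For a family of periodic graphs with $r\|D^2g_t\|_\infty\le1/2$, this gives

$$
\frac d{dt}\mathcal D_r(g_t)=-r^2\int_{[0,1]^3}\partial_tg_t\,\frac{\det D^2g_t}{(1+|Dg_t|^2)^{5/2}}\,dx. \tag{B.5}
$$

Join $f_{i-1}$ to $f_i$ by $g_t=f_{i-1}+tb^{-3i/2}H(b^i\cdot)$, $0\le t\le1$, where $f_0=0$. With constants independent of $i$ and of $b\ge4$,

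$$
Dg_t=O(b^{-1/2}),\qquad D^2g_t(x)=b^{i/2}\big[t\,(D^2H)(b^ix)+O(b^{-1/2})\big].
$$

In particular, $\|D^2g_t\|_\infty\le C_2b^{i/2}$. Whenever $C_2b^{i/2}r\le1/2$, equations (B.4) and (B.5) give

$$
\mathcal D_r(f_i)-\mathcal D_r(f_{i-1})=r^2\Big(\frac{(2\pi)^6}{128}+O(b^{-1/2})\Big).
$$

Fix $b$ so large that this is at least $r^2$. Let $J$ be the largest integer with $C_2b^{J/2}r\le1/2$. Then $b^{-J}\asymp r^2$ and $\mathcal D_r(f_J)\ge Jr^2$.

The remaining terms of the series contribute $O(r^2)$. Indeed, $\|f-f_J\|_\infty\le Cr^3$, so Lemma A.2(b) gives $|M_r(f)-M_r(f_J)|\le Cr^2$. Formula (A.2) along the same paths gives $|S(f)-S(f_J)|\le C\sum_{i>J}b^{-i}\le Cr^2$.

Therefore $\mathcal D_r(f)\ge cr^2\log(1/r)$ for every small $r$. By (B.3), $\operatorname{err}_3(a)\ge ca^{-1}\log a$ for every large $a$. ∎

### B.3 Proof of Theorem 4

We use Le Cam's two-point method [20, Ch. 2]. Take $A_0$ and $\phi=\phi_0$ from Appendix B.2, and let $A_1=A(f)$ with $f(x)=\ell^{1+\alpha}\sin(x_1/\ell)$. For all $\ell\le1$, both sets belong to one class $\mathcal A_{\alpha,\Lambda}$. Their Hausdorff distance is at most $h=\ell^{1+\alpha}$.

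The posterior expectation of $\phi$ given $A_i$ is $1/S(A_i,p)$. For small $\ell$, the area formula for graphs gives

$$
S(A_1,p)-S(A_0,p)\ge c\ell^{2\alpha}-C\ell^{1+\alpha}\ge c'\ell^{2\alpha}.
$$

We can thus choose $\ell\asymp\varepsilon^{1/(2\alpha)}$ so that the two expectations differ by more than $2\varepsilon$. Then $h^{-2}\asymp\varepsilon^{-(1+\alpha)/\alpha}$, and we may assume $Th^2\le1$.

Write $d_i=d_R(\cdot,A_i)$, and let $\mu_a^i$ be the corresponding pre-posteriors. For $a\le T$, the function $U=a(d_1^2-d_0^2)$ satisfies $|U|\le\sqrt a\,h\,(2\sqrt a\,d_0+1)$. Using $\log z\le z-1$,

$$
\begin{aligned}
\mathrm{KL}(\mu_a^0\|\mu_a^1)&=\mu_a^0(U)+\log\mu_a^0(e^{-U})\\
&\le\mu_a^0\big(U^2e^{|U|}\big)\le Cah^2\,\mu_a^0\big(e^{ad_0^2/2}\big).
\end{aligned}
$$

The last expectation is the ratio of the normalizing constants for $A_0$ at $a/2$ and at $a$. It is continuous on $[0,\infty)$ and tends to $2^{q/2}$, so it is bounded.

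By the chain rule, the divergence between the two laws of the whole transcript is at most $CTh^2$. A successful estimator forces their total variation distance to be at least $1/2$. Pinsker's inequality then gives $T\ge ch^{-2}$.

For $\alpha<1/2$, Theorem 2 bounds the bias of the stated average by $\varepsilon/2$ once $C$ is large. Chebyshev's inequality bounds its sampling error by $\varepsilon/2$ with probability at least $3/4$. ∎

## Appendix C: Curves

### C.1 Sweeping the tube

For $t<s$, write $\gamma(s)-\gamma(t)=\lambda_{s,t}\,\omega_{s,t}$, with $\lambda_{s,t}>0$ and $|\omega_{s,t}|=1$. We work on the full-measure set of $s\in(0,L)$ where $\tau(s)$ exists and has norm one. Define

$$
m_r(s)=\sup_{t<s}\Big(|\tau(s)-\omega_{s,t}|-\frac{\lambda_{s,t}}r\Big)_+.
$$

**Lemma C.1 (Local deficit).** *For each $r>0$ there is a measurable $\delta_r:[0,L]\to[0,1]$ such that*

$$
\Delta(r)=\int_0^L\delta_r\,ds,\qquad c_n\,m_{r/4}^2\le\delta_r\le C_n\,m_{2r}^2. \tag{C.1}
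$$

*Moreover, if $\psi$ is $C^1$ on $\mathbb R^n$ and $r\le1$, then*

$$
M_r(A,\psi)=\int_0^L\psi(\gamma(s))\big(1-\delta_r(s)\big)\,ds+O(r). \tag{C.2}
$$

*The constant in (C.2) is controlled by $n$, $L$ and the $C^1$ norm of $\psi$ on $A^1$.*

*Proof.* Let $\mathcal N$ be the Borel set of pairs $(s,u)\in(0,L]\times\mathbb S^{n-1}$ such that $|\gamma(s)+ru-\gamma(t)|>r$ for every $t<s$. Equivalently,

$$
\langle\omega_{s,t},u\rangle>-\frac{\lambda_{s,t}}{2r}\qquad\text{for every }t<s. \tag{C.3}
$$

Each point of $A^r\setminus\overline B(\gamma(0),r)$ is reached by the moving ball $\overline B(\gamma(s),r)$ at a unique first time. So $(s,u)\mapsto\gamma(s)+ru$ is a bijection from $\mathcal N$ onto that set.

This map is Lipschitz, with Jacobian $r^{n-1}|\langle\tau(s),u\rangle|$. Letting $t\uparrow s$ in (C.3) shows that $\langle\tau(s),u\rangle\ge0$ on $\mathcal N$. The area formula gives

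$$
\int_{A^r}\psi\,dx=\int_{B(\gamma(0),r)}\psi\,dx+r^{n-1}\iint_{\mathcal N}\psi(\gamma(s)+ru)\,\langle\tau(s),u\rangle_+\,du\,ds.
$$

Set

$$
\delta_r(s)=\frac1{\kappa_{n-1}}\int_{\{u:\,(s,u)\notin\mathcal N\}}\langle\tau(s),u\rangle_+\,du.
$$

Since $\int_{\mathbb S^{n-1}}\langle\tau,u\rangle_+\,du=\kappa_{n-1}$, we obtain $0\le\delta_r\le1$, formula (C.2), and the identity in (C.1).

For the upper bound, suppose that (C.3) fails at some $t$. Then

$$
\langle\tau(s),u\rangle\le|\tau(s)-\omega_{s,t}|-\frac{\lambda_{s,t}}{2r}\le m_{2r}(s).
$$

The band $\{0<\langle\tau,u\rangle\le m\}$ has measure at most $C_nm$. Hence $\delta_r\le C_nm_{2r}^2$.

For the lower bound, take any $t<s$ such that $\theta:=|\tau(s)-\omega_{s,t}|>4\lambda_{s,t}/r$. There are orthonormal vectors $v_1,v_2$ and a number $\beta\in[0,1]$ with

$$
\tau(s)=\beta v_1+\tfrac\theta2v_2,\qquad \omega_{s,t}=\beta v_1-\tfrac\theta2v_2.
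$$

The unit vectors $u$ with $\langle u,v_2\rangle\ge1/2$ and $|\langle u,v_1\rangle|\le\theta/8$ form a set of measure at least $c_n\theta$. Each of them satisfies

$$
\langle\tau(s),u\rangle\ge\frac\theta8,\qquad \langle\omega_{s,t},u\rangle\le-\frac\theta8<-\frac{\lambda_{s,t}}{2r},
$$

so it violates (C.3). Thus $\delta_r(s)\ge c_n\theta^2$. Taking the supremum over such $t$ proves the claim. ∎

We also record an elementary inequality. Let $\bar\tau_{s,t}$ be the mean of $\tau$ over $[t,s]$. The vector $\omega_{s,t}$ is the unit vector nearest to $\bar\tau_{s,t}$, so

$$
|\tau(s)-\omega_{s,t}|\le2|\tau(s)-\bar\tau_{s,t}|. \tag{C.4}
$$

### C.2 Proof of Theorem 5

For a Lipschitz image of a compact interval, the one-dimensional Minkowski content equals $\mathcal H^1$ [8, 3.2.39]. Hence $\Delta(r)\to0$ as $r\downarrow0$. Since $0\le\Delta\le L$, also $\bar\Delta(a)\to0$.

Fix a small $r_0$ and put $\bar\delta_a(s)=\int_0^{r_0}\delta_r(s)w_a(r)\,dr$. Then $\int_0^L\bar\delta_a\,ds=\bar\Delta(a)+O(e^{-ca})$. By (A.1) and (C.2),

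$$
J_a(\phi)=S(A,\phi p)-\int_0^L(\phi p)(\gamma(s))\,\bar\delta_a(s)\,ds+O\big(\|\phi\|_1a^{-1/2}\big). \tag{C.5}
$$

Dividing by $J_a(1)$ gives (3.1) and the upper bound.

Suppose now that $\tau$ is Lipschitz on an interval $I_0$. Shrink $I_0$ until $\lambda_{s,t}\ge(s-t)/2$ on it, and let $I$ be its middle third. For $s\in I$ and every $t<s$,

$$
|\tau(s)-\omega_{s,t}|\le C\lambda_{s,t}.
$$

For $t\in I_0$ this follows from (C.4). For $t\notin I_0$ it holds because $\lambda_{s,t}$ is bounded below, by injectivity and compactness. Thus $\delta_r=0$ on $I$ for all $r\le r_0$, once $r_0$ is small enough.

Choose a smooth compactly supported $\phi\ge0$ with $S(A,\phi p)>0$, whose support meets $A$ only in $\gamma(I)$. By (C.5),

$$
J_a(\phi)=S(A,\phi p)+O(a^{-1/2}),\qquad J_a(1)\le S(A,p)-c\bar\Delta(a)+Ca^{-1/2}.
$$

It follows that $\bar\Delta(a)\le C(\operatorname{err}_1(a)+a^{-1/2})$. Lemma A.1 gives $a^{-1/2}\le C\operatorname{err}_1(a)$, which completes the proof. ∎

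### C.3 Proof of Theorem 6

*Lower bound.* Reversing the arc does not change $\Delta$. Let $m$ be the sum of $m_{r/4}$ and its analogue for the reversed arc, both written in the original parameter. By (C.1), $\int m^2\,ds\le C_n\Delta(r)$. Comparing $\tau(s)$ and $\tau(t)$ with the direction of their common chord gives

$$
|\tau(s)-\tau(t)|\le m(s)+m(t)+\frac8r|s-t|.
$$

For each coordinate, define

$$
v_i(s)=\inf_t\Big\{\tau_i(t)+m(t)+\frac8r|s-t|\Big\},
$$

where $t$ ranges over the full-measure set fixed in Appendix C.1. Each $v_i$ is $(8/r)$-Lipschitz. The choice $t=s$ gives $v_i\le\tau_i+m$, and the preceding inequality gives $v_i\ge\tau_i-m$. Therefore

$$
E\big(r/(8\sqrt n)\big)\le n\int_0^Lm^2\,ds\le C_n\Delta(r).
$$

*Upper bound.* Let $v$ be $1/(2\Lambda r)$-Lipschitz. Put $g=|\tau-v|$, extended by zero, and let $g^*$ be its uncentred Hardy–Littlewood maximal function. For almost every $s$ and every $t<s$,

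$$
|\tau(s)-\bar\tau_{s,t}|\le2g^*(s)+\frac{s-t}{4\Lambda r}\le2g^*(s)+\frac{\lambda_{s,t}}{4r}.
$$

By (C.4), $m_{2r}\le4g^*$. The $L^2$ maximal inequality and (C.1) give $\Delta(r)\le C_n\int g^2\,ds$. Take the infimum over $v$. ∎

### C.4 Proof of Corollary 8

*Part 1.* Choose $a_i\uparrow\infty$, for $i\ge2$, such that $\sqrt{\epsilon(a)}\le4^{-i-2}$ whenever $a\ge a_i$. Choose strictly increasing integers $N_i\ge2^{i+5}\sqrt{na_{i+1}}$. Let

$$
\sigma(s)=\sum_{i\ge2}2^{-i}\sin(2\pi N_is)\quad\text{on }[0,1],\qquad \sigma=0\quad\text{on }[1,2].
$$

The continuous field $\tau=(\sqrt{1-\sigma^2},\sigma,0,\dots,0)$ is the tangent of a simple $C^1$ arc with a straight piece.

If $v$ is $(1/r)$-Lipschitz, subtracting a constant on each period gives

$$
\Big|\int_0^1v_2(s)\sin(2\pi N_is)\,ds\Big|\le\frac1{rN_i}.
$$

The same integral with $\sigma$ in place of $v_2$ equals $2^{-i-1}$. By the Cauchy–Schwarz inequality, $E(r)\ge4^{-i-2}$ whenever $rN_i\ge2^{i+2}$.

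For $a\in[a_i,a_{i+1}]$, this applies to $r=1/(8\sqrt{na})$. By (5.2), $\operatorname{err}_1(a)\ge c\sqrt{\epsilon(a)}\ge\epsilon(a)$ for all large $a$.

*Part 2.* Put $N=2^{n-2}$. The set is a simple arc made of the two smooth branches

$$
(t,t^2,t^4,\dots,t^N,\pm t^N),\qquad 0\le t\le1,
$$

which meet at the origin.

Consider the point of parameter $t$ on the branch traversed second. Its mirror image on the first branch is at distance $2t^N$, in the direction of the last coordinate axis. As $t\downarrow0$, the tangent tends to the first coordinate vector. So, for small $t$, the tangent and this chord direction differ by at least one.

For small $r$, it follows that $m_{r/4}\ge1-8t^N/r\ge1/2$ whenever $0<t\le(r/16)^{1/N}$. By (C.1), $\Delta(r)\ge cr^{1/N}$. Theorem 5 then gives

$$
\operatorname{err}_1(a)\ge ca^{-1/(2N)}=ca^{-2^{1-n}}
$$

for all large $a$. ∎
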